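\documentclass[11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{The Scalar and Complete Bounds on the Numerical Range Can Differ
for Two Extensions of Weighted Shift Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crouzeix and Greenbaum showed that, for a cyclic weighted shift, the polynomial
bound $\psi$ and the complete bound $\psi_{cb}$ on the numerical range coincide
and are attained by a power of the Riemann map. They suggested that such a
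power is also extremal for a family $A(a)$ of $4\times4$ matrices with rotation
invariant numerical range. We prove that this is false for $0<a\leq 1/20$ and
true for $a\geq4$, and that $\psi<\psi_{cb}$ for $a$ in some open interval. We
also construct shifts with $m\times m$ matrix weights for which $\psi_{cb}=2$
and $\psi=(1+\sqrt{1+8m})/(2\sqrt m)$. The limit $\sqrt2$ is optimal among
matrices with circular numerical range and $\psi_{cb}=2$.
\end{abstract}

\section{Introduction}
Our main object is the family of matrices
\begin{align}\label{fam}
A=A(a)=\begin{pmatrix}
1&a&0 &c\\0 &i &ic &0\\0 &0 &-1 &-a\\0 &0 &0 &-i
\end{pmatrix},\qquad a>0,\quad c=\sqrt{\frac{2a^2}{2+a^2}}.
\end{align}
For a square matrix $M$ with numerical range $W(M)$, we set
\[
\psi(M)=\sup\{\|p(M)\|\,;\ p\hbox{ a polynomial},\ \max_{W(M)}|p|\leq1\},
\]
and we denote by $\psi_{cb}(M)$ the same supremum over matrix-valued
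polynomials of all sizes. Replacing $W(M)$ by the unit disk $\D$ defines
$\psi_\D(M)$ and $\psi_{cb,\D}(M)$. If $0$ is interior to $W(M)$, let $\varphi$
map the interior of $W(M)$ conformally onto $\D$, with $\varphi(0)=0$ and
$\varphi'(0)>0$. Then $\psi(M)=\psi_\D(\varphi(M))$ and
$\psi_{cb}(M)=\psi_{cb,\D}(\varphi(M))$.

Choi \cite{choi} proved $\psi(M)\leq2$ for the cyclic weighted shifts, that is,
for the products of the $d\times d$ cyclic permutation matrix by a diagonal
matrix. Crouzeix and Greenbaum \cite{cg} obtained for these matrices the more
precise result
\begin{align}\label{eqs}
\max_{k\geq0}\|\varphi(M)^k\|=\psi(M)=\psi_{cb}(M)\leq2 .
\end{align}
The bound $\psi\leq2$ has since been proved for all matrices by Jin \cite{jin}
and by Lorist and Schwenninger \cite{ls}, and a proof of $\psi_{cb}\leq 2$ is
given in the preprint \cite{oai}. We study how far the two \emph{equalities} in
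\eqref{eqs} extend.

A natural larger class consists of the $d\times d$ matrices whose numerical
range is invariant under the rotation $z\mapsto e^{2\pi i/d}z$ and is not a
disk. For $d=2,3$ they are all unitarily similar to weighted shifts
\cite{cg,crzx3}. The matrices \eqref{fam} belong to this class for $d=4$. At
the end of \cite{cg} it is suggested, on numerical evidence, that they satisfy
the first equality in \eqref{eqs}, called there property b). We show that this
is false for $0<a\leq1/20$, that both equalities hold for $a\geq4$, and that
\[
\max_{k\geq0}\|\varphi(A)^k\|<\psi(A)<\psi_{cb}(A)
\]
for all $a$ in some nonempty open interval. Both equalities therefore fail in
the first dimension where the class contains other matrices than the shifts.

Matrices with $\psi_\D<\psi_{cb,\D}$ are known from dimension $3$ on, by the
work of Crouzeix, Gilfeather and Holbrook \cite{cgh}. There the disk is not
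tied to the numerical range; the comparison of the two bounds on the numerical
range is discussed in \cite{crzx2}. We know of no earlier $4\times4$ matrix
with $\psi<\psi_{cb}$.

A second extension is to allow $m\times m$ matrices as weights. Here we obtain
explicit examples, with a disk as numerical range, for which $\psi_{cb}=2$
while $\psi$ decreases to $\sqrt2$ as $m\to\infty$. We show that $\sqrt2$
cannot be lowered for such numerical ranges. By contrast, {\AA}hag, Czy\.z and
Virtanen \cite[Theorem 1.6]{acv} have proved that $\psi_{cb}=2$ implies
$\psi=2$ in dimension at most $3$.\medskip

The paper is arranged as follows. Section~2 gives a real form of $A(a)$ and
describes its numerical range. Section~3 studies the extremal functions in the
unit disk. Section~4 contains the theorem on the family \eqref{fam}, and
Section~5 the theorem on matrix weights.

\section{The $4\times4$ family}
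Let $u>1$ be defined by $u-u^{-1}=a$, and set
\[
\theta=\frac{a}{\sqrt{a^2+4}},\qquad \mu=\sqrt{1+\theta^2},\qquad
\alpha=\sqrt{\frac{1-\theta^2}2},\qquad \tau=\sqrt{\frac{1+\theta^2}2}.
\]
Then $u^2=(1+\theta)/(1-\theta)$, $c\mu=2\theta$ and
$\alpha=\sqrt2\,u/(1+u^2)$. The number $\omega$ defined by
$\tau\omega=e^{-i\pi/4}(i-u^2)/(1+u^2)$ has modulus one. We introduce
\[
V=\begin{pmatrix}0&0&0&1\\0&0&i&0\\0&-1&0&0\\-i&0&0&0\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}0&0&0&1\\0&0&1&a\\0&1&c&0\\1&a&0&c\end{pmatrix},
\]
so that $A=V\Sigma$, and the unitary matrix
\[
Q=\frac1{\sqrt{1+u^2}}
\begin{pmatrix}0&1&0&-\omega u\\0&u&0&\omega\\1&0&\omega u&0\\u&0&-\omega&0
\end{pmatrix}.
\]
Multiplying out, we find $VQ=e^{i\pi/4}QK$ and $\Sigma Q=QS$, where
\[
K=\begin{pmatrix}0&-\alpha&0&-\tau\\ \alpha&0&-\tau&0\\0&\tau&0&-\alpha\\
\tau&0&\alpha&0\end{pmatrix},\qquad
S=\begin{pmatrix}c&u&0&0\\u&0&0&0\\0&0&c&u^{-1}\\0&0&u^{-1}&0\end{pmatrix}.
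\]
Thus $e^{-i\pi/4}A$ is unitarily similar to the real matrix $B=KS$. Since
$K^T=K^{-1}=-K$ and $A^4=I$, we have
\[
B^4=-I,\qquad B^3=S^{-1}K,\qquad B^T=KBK,\qquad B^TB=S^2.
\]

With $L_1=\sqrt{c^2+4u^2}$ and $L_2=\sqrt{c^2+4u^{-2}}$, the eigenvalues of $S$
are
\[
s_1=\frac{c+L_1}2,\quad s_2=\frac{c-L_1}2,\quad s_3=\frac{c+L_2}2,\quad
s_4=\frac{c-L_2}2 .
\]
Both $|s_2|$ and $s_3$ lie strictly between $|s_4|$ and $s_1$. In particular
\begin{align}\label{norms}
\|B\|=s_1=u\,e^{\arsinh(c/(2u))},\qquad
\|B^3\|=|s_4|^{-1}=u\,e^{\arsinh(cu/2)}.
\end{align}
Define $\chi_1,\chi_2\in(0,\pi/4)$ by $\cos2\chi_j=c/L_j$. Corresponding
orthonormal eigenvectors are
\begin{align*}
v_1&=(\cos\chi_1,\sin\chi_1,0,0)^T,& v_2&=(-\sin\chi_1,\cos\chi_1,0,0)^T,\\
v_3&=(0,0,\cos\chi_2,\sin\chi_2)^T,& v_4&=(0,0,-\sin\chi_2,\cos\chi_2)^T.
\end{align*}
With $\beta=\tau\sin(\chi_1+\chi_2)>0$ and $\gamma=\tau\cos(\chi_1+\chi_2)>0$,
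they satisfy
\begin{align}\label{kv}
Kv_1=\alpha v_2+\beta v_3+\gamma v_4,\qquad
Kv_4=-\gamma v_1+\beta v_2-\alpha v_3 .
\end{align}
Finally, we set $\nu_j=\langle SKv_j,Kv_j\rangle$ and $\Lambda=\|B^3\|/\|B\|$.

\begin{lemma}\label{alg} For every $a>0$,

{\rm(i)} $\nu_1=c\,(|s_2|-\mu)/L_1>0$ and $\nu_4=c\,(s_3-\mu)/L_2>0$;

{\rm(ii)} $2s_1\nu_1<\Lambda-\Lambda^{-1}$;

{\rm(iii)} no unitary matrix $U$ satisfies $UB=-BU$.
\end{lemma}
\begin{proof}
(i) We have $Kv_1=\alpha v_2+\tau(0,0,\sin\chi_1,\cos\chi_1)^T$ and
$Kv_4=-\alpha v_3+\tau(-\cos\chi_2,\sin\chi_2,0,0)^T$, whence
\[
L_1\nu_1=-\alpha^2L_1|s_2|+\tau^2(c|s_2|+2),\qquad
L_2\nu_4=\alpha^2L_2s_3+\tau^2(cs_3-2).
\]
The two formulas follow from $L_1|s_2|=2u^2-c|s_2|$, $L_2s_3=2u^{-2}+cs_3$ and
$2\alpha^2u^{\pm2}=(1\pm\theta)^2$. The numbers $|s_2|$ and $s_3$ are the
positive roots of $t^2+ct=u^2$ and of $t^2-ct=u^{-2}$. They exceed $\mu$
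because $\mu^2\pm c\mu=(1\pm\theta)^2<u^{\pm2}$.

(ii) Since $s_1s_2s_3s_4=1$, we have
$\Lambda-\Lambda^{-1}=|s_2|s_3-s_1|s_4|=\frac c2(L_1-L_2)$. Moreover
$L_2^2\leq4\theta+4u^{-2}\leq4$, so that $L_2\leq2\mu$. Using $s_1|s_2|=u^2$,
$4u^2<L_1^2$ and $2s_1>L_1$, we get
\[
2s_1\nu_1=\frac{2cu^2}{L_1}-c\mu\,\frac{2s_1}{L_1}<\frac{cL_1}2-c\mu
\leq\frac c2(L_1-L_2).
\]

(iii) Such a $U$ commutes with $B^TB=S^2$, for which $s_1^2$ and $s_4^2$ are
simple eigenvalues. Thus $Uv_1=\lambda v_1$ and $Uv_4=\lambda'v_4$. Then $Bv_1$
and $B^2v_1$ are eigenvectors of $U$ for $-\lambda$ and $\lambda$. By
\eqref{kv},
\[
\langle Bv_1,v_4\rangle=s_1\gamma\neq0,\qquad
\langle B^2v_1,v_4\rangle=s_1\alpha\beta(s_3-s_2)\neq0 .
\]
This gives $-\lambda=\lambda'=\lambda$, which is impossible.
\end{proof}

A $4\times4$ weighted shift anticommutes with $\diag(1,-1,1,-1)$. So (iii)
also shows that no $A(a)$ is unitarily similar to a weighted shift.\medskip

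We turn to the numerical range. Using $a^2c^2=2(a^2-c^2)$, we find
\[
\det(\lambda I-e^{-it}A-e^{it}A^*)
=\lambda^4-2(2+a^2+c^2)\lambda^2+a^4+c^4+4\sin^22t .
\]
The support function $h(t)=\max_{z\in W(A)}\re(e^{-it}z)$ is therefore given by
\begin{align}\label{supp}
4\,h(t)^2=2+a^2+c^2+2\sqrt{2a^2+\cos^22t}.
\end{align}
Hence $W(A)$ is invariant under $z\mapsto iz$ and $z\mapsto\bar z$, and is not
a disk. Since $h(t)>|\cos t|$, the eigenvalues are interior points. The
symmetries give $\varphi(iz)=i\varphi(z)$ and
\[
\varphi(A)=rA,\qquad r=r(a)=\varphi(1)\in(0,1).
\]
From now on $T=rB$, so that
\[
\psi(A)=\psi_\D(T),\quad \psi_{cb}(A)=\psi_{cb,\D}(T),\quad
\|\varphi(A)^k\|=\|T^k\|,\quad T^4=-r^4I .
\]
By \eqref{supp} and Carath\'eodory's kernel theorem, $r$ is continuous in $a$.
So are $\psi(A)$ and $\psi_{cb}(A)$, by the Cauchy formula for functions of
$T$.

\begin{lemma}\label{rr}
For every $a>0$ we have $\psi(A)>1$ and $r^2\leq4/((a+\sqrt2)^2+c^2)$. If
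$a\leq1/20$, then $r\geq\exp(-4a^3)$.
\end{lemma}
\begin{proof}
Choose a unit vector $x$ such that $z_0=\langle Ax,x\rangle$ is an extreme
point of $W(A)$. If $\psi(A)=1$, the functional
$p\mapsto\langle p(A)x,x\rangle$ is represented by a probability measure on
$W(A)$. This measure has barycenter $z_0$, so it is the Dirac mass at $z_0$.
Taking $p(z)=z^4-1$ shows that $z_0$ is an eigenvalue, a contradiction.

The upper bound for $r$ is the Schwarz lemma in the disk $|z|<h(\pi/4)$, which
is contained in $W(A)$. (It is trivial when $h(\pi/4)\leq1$.)

By \eqref{supp}, $h(0)\leq1+a^2/2$ and $\sqrt2\,h(\pm\pi/4)\leq1+a$. Thus
$W(A)$ lies in the sector $|\arg(1+a-z)|\leq\pi/4$, which
$\zeta=(1-z/(1+a))^2$ maps onto the right half-plane. Comparing Green functions
with pole at $0$, we obtain
\[
-\log|\varphi(z)|\leq\log\Big|\frac{1+\zeta}{1-\zeta}\Big|
=\artanh\frac{2\re\zeta}{1+|\zeta|^2}.
\]
On the line $\re z=1-a$ we have $\re\zeta\leq4a^2/(1+a)^2$, so the right side
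is at most $8a^2$ for $a\leq1/20$. The maximum principle in
$W(A)\cap\{\re z\geq1-a\}$ now gives
$-\log|\varphi(z)|\leq 8a\,(1+a^2/2-\re z)$. It remains to take $z=1$.
\end{proof}

\section{Extremal functions in the unit disk}
We call a finite Blaschke product $f$ \emph{extremal} if
$\|f(T)\|=\psi_\D(T)$. For a $d\times d$ matrix with spectrum in $\D$ there is
an extremal Blaschke product of degree at most $d-1$ \cite{crzx}, here at most
$3$. We will use the functions
\[
f_\delta(z)=z\,\frac{z^2+\delta}{1+\delta z^2},\qquad -1\leq\delta\leq1 .
\]
They have degree $3$, except for $f_{\pm1}(z)=\pm z$. The next lemma is a
variational argument of the type used in \cite{cgl,bgg}.

\begin{lemma}\label{cube}
For every $a>0$, $\|T^3\|<\psi_\D(T)$.
\end{lemma}
\begin{proof}
Let $x=Kv_4$. Then $B^3x=v_4/|s_4|$ and $\langle Bx,v_4\rangle=-\nu_4$. Since
$f_\delta(T)=T^3+\delta(1+r^4)T+O(\delta^2)$,
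\[
\langle f_\delta(T)x,v_4\rangle=\|T^3\|-\delta\,r(1+r^4)\nu_4+O(\delta^2).
\]
By Lemma~\ref{alg}(i), this exceeds $\|T^3\|$ for small $\delta<0$.
\end{proof}

Let $\kappa=\psi_{cb,\D}(T)>1$. By Paulsen's theorem \cite{paul}, $\kappa$ is
the least condition number of a similarity which makes $T$ a contraction. So
there is a Hermitian matrix $H$ with
\begin{align}\label{lmi}
\kappa^{-1}I\leq H\leq\kappa I,\qquad T^THT\leq H .
\end{align}
Averaging with $\bar H$, we may take $H$ real. The real solutions of
\eqref{lmi} form a compact convex set. This set is invariant under
$H\mapsto KH^{-1}K^T$, because $T^THT\leq H$ is equivalent to
$TH^{-1}T^T\leq H^{-1}$, and $T^TK=-KT$. By Brouwer's theorem there is a real
solution with $H=KH^{-1}K^T$. We call such a solution a \emph{symmetric
metric}, and we associate with it
\[
C=H^{1/2}TH^{-1/2},\qquad E=\ker(H-\kappa I)\subset\C^4 .
\]
Then $C$ is a real contraction, $C^4=-r^4I$ and $C^T=KCK$. The space $E$ is
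invariant under complex conjugation and is orthogonal to
$KE=\ker(H-\kappa^{-1}I)$. In particular $\dim E\leq2$. For a Blaschke product
$f$, von Neumann's inequality and $f(T)=H^{-1/2}f(C)H^{1/2}$ show that
\begin{align}\label{ext}
\|f(T)\|=\kappa\iff f(C)\hbox{ maps a unit vector of $E$ to a unit vector of
$KE$}.
\end{align}

Suppose that $I-C^TC=ww^T$ has rank one. We recall the usual functional model
in this case. Choose a real unit vector $\xi$ with $w^TC^k\xi=0$ for
$k=0,1,2$. Then $w^TC^k\xi=0$ unless $k\equiv3\pmod4$. The identity
$\|v\|^2=\sum_{k\geq0}|w^TC^kv|^2$ shows that $\xi,C\xi,C^2\xi,C^3\xi$ is an
orthonormal basis. We identify a polynomial $p$ of degree at most $3$ with the
vector $p(C)\xi$. We need three facts about this model.\medskip

1) \emph{We have $(Kp)(z)=\pm z^3p(-1/z)$.} Indeed $K(I-CC^T)=(I-C^TC)K$, so
$K\xi=\pm C^3\xi$. The other basis vectors are obtained from
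$KC=-C^TK$.\medskip

2) \emph{If $\dim E=2$, then $E$ is not invariant under
$U:p(z)\mapsto p(-z)$.} Otherwise the unitary $U$, which anticommutes with $C$,
would commute with $H$. It would then anticommute with $T$, contrary to
Lemma~\ref{alg}(iii).\medskip

3) \emph{If $f$ is a finite Blaschke product, $y=f(C)x$ and $\|y\|=\|x\|$, then
$y(z)=f(z)x(z)$.} To see this, consider the probability measure with density
$(1-r^8)/|1+r^4z^4|^2$ on the unit circle. In its $L^2$ space, $1,z,z^2,z^3$
are orthonormal, and the projection of $z^{4k+j}$ on their span is
$(-r^4)^kz^j$ for $k\geq0$, $0\leq j\leq3$. Hence $y$ is the projection of
$fx$, and these two functions have the same norm.\medskip

We define $\mathcal I$ as the set of $a>0$ for which there is a symmetric
metric such that
\begin{align}\label{cond}
I-C^TC\hbox{ has rank one, and }\ 1+\delta z^2\in E\ \hbox{ for some }
\delta\in[-1,1].
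\end{align}
The set $\mathcal I$ is closed in $(0,\infty)$. Indeed $T$, $K$ and $\kappa$
are continuous in $a$, we can extract convergent subsequences of $H$, $\xi$ and
$\delta$, and $I-C^TC$ never vanishes since $r<1$.

\begin{lemma}\label{in}
If $\psi(A)=\psi_{cb}(A)$ and there is an extremal function of degree $3$,
then $a\in\mathcal I$.
\end{lemma}
\begin{proof}
Up to a unimodular factor, the function is $f=q^*/q$, where $q$ has degree at
most $3$ and no zero in $\overline\D$, $q(0)=1$, and
$q^*(z)=z^3\overline{q(1/\bar z)}$. Take a symmetric metric and a unit vector
$x\in E$ as in \eqref{ext}. If $g_1,g_2,g_3$ is an orthonormal basis of
$\{p/q\,;\deg p\leq2\}$ in the Hardy space, then
$1-\overline{f(\zeta)}f(z)=(1-\bar\zeta z)\sum_j\overline{g_j(\zeta)}g_j(z)$.
Therefore
\[
I-f(C)^*f(C)=\sum_{j=1}^3g_j(C)^*(I-C^TC)\,g_j(C).
\]
With $\eta=q(C)^{-1}x$, it follows that $\eta$, $C\eta$, $C^2\eta$ belong to
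$\ker(I-C^TC)$. They are independent, for otherwise they would span an
invariant subspace on which $C$ is isometric, although $C^4=-r^4I$.

So $I-C^TC$ has rank one. In the model its kernel consists of the polynomials
of degree at most $2$, and hence $\eta$ is a constant. Thus $q\in E$ and
$q^*\in KE$. Conjugating the coefficients of $q^*$ and applying $K$, we get
$q(-z)\in E$ from fact 1). By fact 2), $q(z)$ and $q(-z)$ are proportional, so
$q=1+\delta z^2$ with $|\delta|<1$. If $\delta$ were not real, $E$ would be
spanned by $1$ and $z^2$, again contrary to fact 2).
\end{proof}

\begin{lemma}\label{uniq}
If $a\in\mathcal I$, then every extremal function has degree $3$.
\end{lemma}
\begin{proof}
Take $H$ and $\delta$ as in \eqref{cond}, and set $q=1+\delta z^2$. We have
$f_\delta(C)q=z^3+\delta z=\pm Kq$. By \eqref{ext},
$\|f_\delta(T)\|=\psi_\D(T)=\kappa$, and Lemma~\ref{cube} shows that
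$\delta\neq0$.

Suppose that $|\delta|=1$. Then $\|T\|=\kappa$ and this norm is attained at the
real vector $q$, so $q=\pm\sqrt2\,v_1$. Since $q$ is an eigenvector of $H$,
\[
-2r^2s_1\nu_1=\langle T^2q,q\rangle=\langle C^2q,q\rangle=\delta(1-r^4).
\]
Thus $2s_1\nu_1=r^{-2}-r^2$. But $\|T^3\|\leq\kappa=\|T\|$ gives
$r^{-2}\geq\Lambda$, which contradicts Lemma~\ref{alg}(ii). Hence
$0<|\delta|<1$.

Now let $f$ be extremal. By \eqref{ext} and fact 3), there are nonzero
$x,x'\in E$ with $fx=Kx'$. It suffices to show that $x$ and $x'$ are multiples
of $q$, for then $f$ is a multiple of $f_\delta$. This is clear if $\dim E=1$.
Otherwise $E$ is spanned by $q$ and by a real polynomial $g$ orthogonal to $q$
and $Kq$, that is,
\[
g=\lambda_1(z-\delta z^3)+\lambda_2(z^2-\delta),\qquad
\lambda_1,\lambda_2\in\R .
\]
By fact 2), $\lambda_1\lambda_2\neq0$. On the unit circle $z=e^{it}$, fact 1)
gives $|x(z)|=|x'(-\bar z)|$. The function
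\[
F(z)=\tfrac12\big(|x(z)|^2+|x(\bar z)|^2+|x'(z)|^2+|x'(\bar z)|^2\big)
\]
therefore satisfies $F(-z)=F(z)$. Write $x=b_1q+b_2g$ and $x'=b_1'q+b_2'g$.
Then
\[
F=m_0|q|^2+2m_1\re(\bar qg)+m_2|g|^2,\qquad m_0,m_1\in\R,\quad
m_2=|b_2|^2+|b_2'|^2 .
\]
The odd part of $F$, which must vanish, is
\[
2m_1\lambda_1\big((1+\delta-\delta^2)\cos t-\delta\cos3t\big)
+2m_2\lambda_1\lambda_2\big((1-2\delta)\cos t+\delta^2\cos3t\big).
\]
The two trigonometric polynomials appearing here are independent, since
\[
\delta^2(1+\delta-\delta^2)+\delta(1-2\delta)=\delta(1-\delta)(1+\delta^2)
\neq0 .
\]
Hence $m_2=0$, that is, $b_2=b_2'=0$.
\end{proof}

\section{The theorem for the $4\times4$ family}
Let $\mathcal J$ be the set of $a>0$ for which there is an extremal function of
degree at most $2$. The Blaschke products of degree at most $2$ (unimodular
constants included) form a compact set for locally uniform convergence in $\D$.
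So $\mathcal J$ is closed in $(0,\infty)$.

\begin{lemma}\label{small}
If $a>0$ is sufficiently small, then $a\notin\mathcal J$.
\end{lemma}
\begin{proof}
As $a\to0$, we have $u=1+a/2+O(a^2)$, $c=a+O(a^3)$ and
$\chi_j=\pi/4+O(a)$. From \eqref{norms}, $s_1|s_2|=u^2$, $s_3|s_4|=u^{-2}$ and
Lemmas~\ref{alg} and \ref{rr}, we deduce
\begin{align*}
&|s_2|,\ s_3=1+\tfrac14a^2+O(a^3),\qquad s_1=1+O(a),\qquad \gamma=O(a),\\
&\nu_4=O(a^3),\qquad r=1+O(a^3),\qquad N:=\|T^3\|=1+a+O(a^2).
\end{align*}
Let $x=Kv_4$ and $x_k=B^kx$, so that
\[
x_1=KSx,\qquad x_2=-S^{-1}x/|s_4|,\qquad x_3=v_4/|s_4| .
\]
Since $S^kx\perp v_4$ for all integers $k$, and $Kx=-v_4$, we have
$\langle x_0,x_1\rangle=\langle x_0,x_3\rangle=\langle x_2,x_3\rangle=0$. Next,
$\langle x_1,x_3\rangle=-\nu_4/|s_4|$, and $x=|s_4|(B^3)^Tv_4$ gives
$\langle x_0,x_2\rangle=|s_4|\nu_4$. By \eqref{kv},
\[
\|S^{\pm1}x\|^2=1\pm\tfrac12a^2+O(a^3),\qquad S^{-1}x=Sx+O(a^2).
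\]
As $KSx\perp Sx$, the last relation gives $\langle x_1,x_2\rangle=O(a^2)$.

Let $X$ be the matrix with columns $x,Tx,T^2x,T^3x$, indexed by $0,\dots,3$. We
have shown that $X^TX$ equals
$\diag(1,\,1+\frac12a^2,\,N^2-\frac12a^2,\,N^2)$ up to $O(a^2)$ in the entries
$(1,2)$, $(2,1)$, and up to $O(a^3)$ elsewhere. We use
$2a^2|z_1z_2|\leq a^{5/2}|z_1|^2+a^{3/2}|z_2|^2$, and the same inequality with
the indices exchanged. This gives, uniformly in $z\in\C^4$,
\begin{align*}
\|Xz\|^2&\geq(1-o(a^2))\|z\|^2+\tfrac12a^2(|z_1|^2+|z_2|^2+|z_3|^2),\\
\|Xz\|^2&\leq(N^2+o(a^2))\|z\|^2-\tfrac12a^2(|z_0|^2+|z_1|^2+|z_2|^2).
\end{align*}
The matrix $C_0=X^{-1}TX$ is the cyclic shift with weights $1,1,1,-r^4$, so it
is a contraction.

Let $f$ be extremal. There is a unit vector $z$ such that $z'=f(C_0)z$
satisfies $\|Xz'\|\geq N\|Xz\|$, and we have $\|z'\|\leq1$. The two estimates
force $|z_0|\to1$ and $|z_3'|\to1$. After multiplying $f$ by a unimodular
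constant, we thus have $f(C_0)e_0=e_3+o(1)$, where $(e_k)$ is the canonical
basis. The coordinates of $f(C_0)e_0$ are the coefficients of the cubic
polynomial which interpolates $f$ at the eigenvalues $r\omega_j$, where
$\omega_j^4=-1$. Hence $f(r\omega_j)=-\bar\omega_j+o(1)$.

Consider the Pick matrix with entries
\[
\frac{1-f(r\omega_j)\overline{f(r\omega_k)}}{1-r^2\omega_j\bar\omega_k},\qquad
1\leq j,k\leq4 .
\]
Its rank is at most $\deg f$. Its diagonal is nonnegative, and its other
entries are $-\bar\omega_j\omega_k+o(1)$. For small $a$, adding the rank one
matrix $(\bar\omega_j\omega_k)$ makes it positive definite. Its rank is
therefore at least $3$.
\end{proof}

\begin{theorem}\label{main} Let $A=A(a)$ be the matrix \eqref{fam}.

{\rm(i)} If $0<a\leq1/20$, then $\max_{k\geq0}\|\varphi(A)^k\|<\psi(A)$.

{\rm(ii)} If $a\geq4$, then $\|\varphi(A)\|=\psi(A)=\psi_{cb}(A)$.

{\rm(iii)} There are numbers $0<a_1<a_2\leq4$ such that
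\[
\max_{k\geq0}\|\varphi(A)^k\|<\psi(A)<\psi_{cb}(A)\qquad\hbox{for }a_1<a<a_2 .
\]
\end{theorem}
\begin{proof}
(i) The matrix $Y=A^2$ satisfies $Y^2=I$ and
\[
Y-Y^*=\begin{pmatrix}0&a(1+i)&iac&c(1-i)\\-a(1-i)&0&-c(1+i)&-iac\\
iac&c(1-i)&0&a(1+i)\\-c(1+i)&-iac&-a(1-i)&0\end{pmatrix}.
\]
These rows are orthogonal and have norm $2a$. Hence
$Y^*Y+(Y^*Y)^{-1}=(2+4a^2)I$, and
\[
\|B^2\|=\|Y\|=e^{\arsinh a}\leq e^{2\arsinh(a/2)}=u^2 .
\]
For $a\leq1/20$, the bounds $u\geq1+a/2$ and $a(1-a^2/4)\leq c\leq a$ give
$cu/2\geq a/2+0.24a^2$ and $c/(2u)\leq a/2-0.24a^2$. The derivative of
$\arsinh$ exceeds $0.99$ on $[0,0.1]$, so \eqref{norms} and Lemma~\ref{rr}
yield
\[
\|B\|\leq u^2e^{-0.23a^2},\qquad \|B^3\|\geq u^2e^{0.23a^2},\qquad
r\geq e^{-0.2a^2}.
\]
Thus $\|T\|$ and $\|T^2\|$ are less than $\|T^3\|$. Since $T^4=-r^4I$, we have
$\max_k\|T^k\|=\max(1,\|T^3\|)$. This is less than $\psi(A)$ by
Lemmas~\ref{rr} and \ref{cube}.\smallskip

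(ii) Let $\sigma=\|T\|=rs_1$. We have $\sigma>1$, since $\psi(A)>1$. For
$a\geq4$ we have $4/3\leq c<\sqrt2$ and $4\leq u\leq a+1/4$, whence
\[
s_1\leq u+\frac c2+\frac{c^2}{8u}\leq a+1.1,\qquad |s_2|=s_1-c\leq a,\qquad
|s_4|\leq\frac1{u^2c}\leq\frac3{64},
\]
and $s_3=c+|s_4|\leq3/2$. Lemma~\ref{rr} then gives
\[
\sigma\leq2,\qquad \sigma r\leq\frac{4(a+1.1)}{(a+1.4)^2+1.7}\leq\frac23 .
\]
Set $g=(\beta v_3+\gamma v_4)/\tau$ and $v=\tau v_2-\alpha g$. By \eqref{kv},
the unit vector $v$ is orthogonal to $v_1$ and $Kv_1$. So $K$ maps the span of
$v_1$ and $v$ onto its orthogonal complement. Let $H$ equal $\sigma I$ on this
span and $\sigma^{-1}I$ on the complement. Then $H^{1/2}$ has condition number
$\sigma$, and $H^{1/2}TH^{-1/2}=rKH^{-1/2}SH^{-1/2}$. To prove
$\psi_{cb,\D}(T)\leq\sigma$, it suffices to show that $H\pm rS\geq0$, that is,
\[
I+(\sigma^2-1)(v_1v_1^T+vv^T)\pm\sigma rS\geq0 .
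\]
On $v_1$, which is an eigenvector, this reads $\sigma^2\pm\sigma^2\geq0$. On
$v_1^\perp$, the inequality with the minus sign follows from
$\sigma rs_3\leq1$.

For the plus sign, set $t_j=\sigma r|s_j|$, so that $t_4\leq1/32$. On the span
of $v_3,v_4$ we bound $\sigma rS$ from below by $-t_4I$. It remains to
consider, in the basis $(v_2,g)$, the matrix
\[
\begin{pmatrix}1-t_2&0\\0&1-t_4\end{pmatrix}
+(\sigma^2-1)\begin{pmatrix}\tau^2&-\alpha\tau\\-\alpha\tau&\alpha^2
\end{pmatrix}.
\]
Its last diagonal entry is positive. Since $\sigma^2-t_2=\sigma rc$ and
$\alpha^2=2/(a^2+4)$, its determinant is
\[
(1-t_4)(\sigma^2-t_2)-(\sigma^2-1)\alpha^2(t_2-t_4)
\geq\sigma r\Big(\frac{31}{24}-\frac{6a}{a^2+4}\Big)>0 .
\]

(iii) The closed set $\mathcal J$ contains $[4,\infty)$ by (ii). By
Lemma~\ref{small}, it has a least element $a_2\in(0,4]$. By Lemma~\ref{uniq},
$a_2\notin\mathcal I$. As $\mathcal I$ is closed, some interval $(a_1,a_2)$
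with $0<a_1<a_2$ meets neither $\mathcal I$ nor $\mathcal J$. Let $a$ belong to
this interval. Since $a\notin\mathcal J$, there is an extremal function of
degree $3$. Since $a\notin\mathcal I$, Lemma~\ref{in} gives
$\psi(A)<\psi_{cb}(A)$. Finally, $1$, $z$, $z^2$ are not extremal because
$a\notin\mathcal J$, and $z^3$ is not extremal by Lemma~\ref{cube}.
\end{proof}

\noindent
{\bf Remark\,1.} Part (ii) confirms the expectation in \cite{cg} that
property b) holds for some rotation invariant families other than the weighted
shifts. The obstruction $\nu_4$ behind part (i) is only $O(a^3)$, which may
explain why it was not seen numerically.

\section{Matrix weights}
By a \emph{shift with $m\times m$ weights} we mean a matrix acting on an
orthogonal sum of $d$ copies of $\C^m$ and mapping each copy into the next one,
in cyclic order. If one weight is zero, then $M$ is unitarily similar to
$e^{it}M$ for all real $t$, so $W(M)$ is a disk centered at $0$.

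We use two classical facts about a matrix with $W(M)\subset\overline\D$. First,
$\psi_{cb,\D}(M)\leq2$ (Okubo and Ando \cite{oa}). Second,
$M=R^{1/2}C(2I-R)^{1/2}$ for some contraction $C$ and some $0\leq R\leq2I$
(Ando \cite{ando}). Our example is a block version of Crabb's matrix
\cite{crabb}, the shift with weights $\sqrt2,1,\dots,1,\sqrt2,0$.

\begin{theorem}\label{block}
{\rm(i)} For every $m\geq2$ there is a nilpotent shift $M$ with $m\times m$
weights such that $W(M)=\overline\D$,
\[
\psi_{cb}(M)=2\qquad\hbox{and}\qquad
\psi(M)=\|M\|=\frac{1+\sqrt{1+8m}}{2\sqrt m}.
\]

{\rm(ii)} Every matrix $M$ with $W(M)=\overline\D$ and $\psi_{cb}(M)=2$
satisfies $\psi(M)\geq\|M\|\geq\sqrt2$.
\end{theorem}
\begin{proof}
(i) Let $F$ be the unitary Fourier matrix of order $m$, and
$\varepsilon=m^{-1/2}$. Take an orthonormal basis $e_{j,t}$, where
$1\leq j\leq m$ and $-m\leq t\leq m(m-1)$. We define a contraction $C$ by
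\[
Ce_{j,-1}=\sum_kF_{kj}e_{k,0},\qquad
Ce_{j,t}=e_{j,t+1}\quad\hbox{if }-j\leq t<(j-1)m,\ t\neq-1,
\]
and $Ce_{j,t}=0$ otherwise. Let $\Pi_-$ be the orthogonal projection on the
span of the vectors $x_j=e_{j,-j}$, and $\Pi_+$ that on the span of the vectors
$y_k=e_{k,(k-1)m}$. We set $D_\pm=I+(\sqrt2-1)\Pi_\pm$ and
\[
M=D_+CD_- .
\]
This is a shift with $m\times m$ weights, the copies of $\C^m$ being indexed by
$t$, and its last weight is zero. Since $\Pi_-C=C\Pi_+=\Pi_-\Pi_+=0$, we also
have $M=GCG^{-1}$ with $G=D_+D_-^{-1}$. For a polynomial $p(z)=\sum p_nz^n$,
\begin{align}\label{corner}
\tfrac12\langle p(M)x_j,y_k\rangle=\langle p(C)x_j,y_k\rangle
=F_{kj}\,p_{j+(k-1)m}.
\end{align}

For every vector $v$,
\[
|\langle Mv,v\rangle|\leq\tfrac12\big(\|(I-\Pi_+)D_-v\|^2
+\|(I-\Pi_-)D_+v\|^2\big)=\|v\|^2 ,
\]
so $W(M)$ is a disk of radius $\rho\leq1$. The matrix polynomial
$P(z)=\diag(z^{(k-1)m})\,\bar F\,\diag(z^j)$ satisfies $\|P(z)\|\leq|z|$ in
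$\overline\D$. Testing $P(M)$ on the unit vectors $(\varepsilon x_j)_j$ and
$(\varepsilon y_k)_k$, we get from \eqref{corner}
\[
\|P(M)\|\geq\frac2m\sum_{j,k}|F_{kj}|^2=2 .
\]
The Okubo--Ando theorem for $M/\rho$ gives $\|P(M)\|\leq2\rho$. Hence $\rho=1$
and $\psi_{cb}(M)=2$.

Now let $|p|\leq1$ in $\D$, and $V=p(C)$. Then $\|V\|\leq1$ and
$\|p(M)\|\leq\|D_+VD_-\|$. The $m^2$ exponents $j+(k-1)m$ are distinct. By
\eqref{corner} and Parseval's identity, the Frobenius norm of $\Pi_+V\Pi_-$ is
at most $\varepsilon$. Let $\sigma$ be the positive root of
$\sigma^2=\varepsilon\sigma+2$, which is the value in the statement. We have
\[
V^*\Pi_+V+\frac{\sigma^2}2\Pi_-=L^*L,\qquad
L=\begin{pmatrix}\Pi_+V\\ \sigma\Pi_-/\sqrt2\end{pmatrix}.
\]
Bounding the four blocks of $LL^*$, we obtain
\[
\|L\|^2\leq\left\|\begin{pmatrix}1&\varepsilon\sigma/\sqrt2\\
\varepsilon\sigma/\sqrt2&\sigma^2/2\end{pmatrix}\right\|=\sigma^2-1 .
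\]
Therefore
$V^*D_+^2V\leq I+V^*\Pi_+V\leq\sigma^2(I-\frac12\Pi_-)=\sigma^2D_-^{-2}$, and
$\psi(M)\leq\sigma$.

Conversely, the weight of $M$ from $t=-1$ to $t=0$ is $DFD$, with
$D=\diag(\sqrt2,1,\dots,1)$. It leaves invariant the plane spanned by
$(1,0,\dots,0)^T$ and $(1,\dots,1)^T$, where it has trace $\varepsilon$ and
determinant $-2$. So $\sigma$ is one of its eigenvalues, and
$\|M\|\geq\sigma$.\smallskip

(ii) The eigenvalues of modulus one lie on the boundary of $W(M)$, so they
split off as a unitary direct summand. After removing it, we have
$W(M)\subset\overline\D$, spectral radius less than one, and
$\psi_{cb,\D}(M)=2$. By Paulsen's theorem, the semidefinite program
\[
\hbox{minimize $t$ subject to }\ I\leq H\leq tI,\quad M^*HM\leq H,
\]
has value $4$. It is strictly feasible, so its dual has a solution: there are
$X,Y,Z\geq0$ with
\[
\tr X=1,\qquad \tr Y=4,\qquad Z+Y=MZM^*+X .
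\]
Write $M=R^{1/2}C(2I-R)^{1/2}$ as in Ando's theorem. Let $H=g(R)$, where
$g(s)=2-s$ on $[0,1]$ and $g(s)=1/s$ on $[1,2]$. Since $sg(s)\leq1$,
\[
M^*HM\leq2I-R\leq H,\qquad \tfrac12I\leq H\leq2I .
\]
Consequently $0\leq\tr(Z(H-M^*HM))=\tr(HX)-\tr(HY)\leq2-2=0$, and equality
holds throughout. This gives
\begin{align*}
&\ran X\subset\ker R,\qquad \ran Y\subset\ker(R-2I),\\
&\ran Z\subset\ker(H-M^*HM)\subset\ker(H-2I+R).
\end{align*}
The last space is the spectral subspace of $R$ for $[0,1]$.

Let $x\in\ran X$ be a unit vector. As $X\leq Z+Y$, we have
$x\in\ran Z+\ran Y$. Since $\ran Y$ is orthogonal to $x$ and to $\ran Z$, we
get $x\in\ran Z$. Hence $\langle HMx,Mx\rangle=\langle Hx,x\rangle=2$. Now
$Mx=R^{1/2}w$, where $w=\sqrt2\,Cx$ satisfies $\|w\|^2\leq2$ and
$\langle Rg(R)w,w\rangle=2$. Since $sg(s)<1$ for $s<1$, it follows that
$\|w\|^2=2$ and that $w$ lies in the spectral subspace of $R$ for $[1,2]$.
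Thus $\|Mx\|^2=\langle Rw,w\rangle\geq2$.
\end{proof}

\noindent
{\bf Remark\,2.} For $m=2$, removing the zero direct summand leaves a
$7\times7$ matrix with $\psi_{cb}=2$ and $\psi=(1+\sqrt{17})/\sqrt8=1.811\ldots$

\section{Some comments}
The two theorems show what the ingredients of the proof in \cite{cg} do not
imply by themselves.\medskip

a) The symmetry of the numerical range, with the resulting formula
$\varphi(A)=rA$, implies neither equality in \eqref{eqs}
(Theorem~\ref{main}).\medskip

b) The fact that $\psi$ is attained by a power of $\varphi$, even by $\varphi$
itself, does not imply $\psi=\psi_{cb}$. The ratio $\psi_{cb}/\psi$ can then be
arbitrarily close to $\sqrt2$ (Theorem~\ref{block}).\medskip

The interval in Theorem~\ref{main}(iii) comes from a topological argument. We
have not computed its endpoints or the size of the gap $\psi_{cb}-\psi$ on it.
Nor have we determined the exact set of $a\in(1/20,4)$ for which a power of
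$\varphi$ is extremal.\medskip

Theorem~\ref{block} gives the infimum of $\psi$ when the numerical range is a
disk and $\psi_{cb}=2$. We do not know whether $\psi_{cb}/\psi$ can exceed
$\sqrt2$ without these two assumptions.

\end{document}
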